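\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dom}{\operatorname{D}}
\newcommand{\spec}{\operatorname{Spec}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{Ran}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{col}[thm]{Corollary}

\title{On the resolution limit of the quadratic method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of eigenvalues that the quadratic method can separate is estimated, for one-dimensional Schr\"odinger operators with a monic polynomial potential of even degree and $C^1$ finite elements of fixed degree $r\geq3$. If a mesh with $n$ elements, graded in any way, places the first $N$ eigenvalues in disjoint enclosures, then $N\leq(C_r+o(1))\,n^{1-1/r}$. The constant $C_r$ is explicit and independent of the potential. It is attained for the Dirichlet problem on a segment, and on the line it is approached as the degree of the potential grows. On uniform meshes the limit of the second order spectrum at the critical scale is found. There the length of the enclosures is governed by the Floquet exponent of a Hill equation.
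\end{abstract}

\tableofcontents

\section{Introduction}

The quadratic method turns each point $z$ of a second order spectrum of a self-adjoint operator into an interval
\[
 \cE(z)=\big[\Re z-|\Im z|,\ \Re z+|\Im z|\big]
\]
which is certain to meet the spectrum. It originates in the work of Davies \cite{Davies}, Shargorodsky \cite{Shar}, and Levitin and Shargorodsky \cite{LS}. Its convergence to isolated eigenvalues of finite multiplicity is studied in \cite{Boulton,BS}.

Boulton and Hobiny \cite{BH} applied the method to one-dimensional Schr\"odinger operators with confining potentials, using finite elements of degree $r$ and step $h$. For a fixed eigenvalue $\lambda_j$ and $h<h_0$, they bound the error by $ch^{(r-1)/2}$ plus a truncation term \cite[Corollary~4.6]{BH}. Their experiments with cubic elements show twice this order, in agreement with the general estimates of Strauss \cite{Strauss}. These results treat one eigenvalue at a time, and they do not say how $c$ and $h_0$ must deteriorate as $j$ grows. So they leave open how much of the spectrum a given mesh resolves, and whether a better mesh would resolve more.

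We address these questions for monic polynomial potentials of even degree, on the line and on a segment with Dirichlet conditions. This includes both benchmark models of \cite{BH}. Fix $r\geq3$. Let $N(n)$ be the largest $N$ such that some space of $C^1$ elements of degree $r$, on some mesh with $n$ elements, places $\lambda_1,\ldots,\lambda_N$ in pairwise disjoint intervals $\cE(z)$. Our main result is
\begin{equation}\label{main}
 \limsup_{n\to\infty}\frac{N(n)}{n^{1-1/r}}\leq C_r,
\end{equation}
where
\[
 C_r=\big(c_r\pi^{r-1}\big)^{-1/r}
 \qquad\text{and}\qquad
 c_r=\frac{(r-1)!}{(2r-2)!\,\sqrt{2r-1}}.
\]
On a segment $N(n)\sim C_rn^{1-1/r}$, and uniform meshes are asymptotically optimal. On the line the exponent is sharp for each of our potentials, and $C_r$ is the least constant valid for all of them. We do not determine the best constant for an individual potential on the line. For the harmonic oscillator and cubic elements it lies between $1.170$ and $C_3=1.395\ldots$

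Section~\ref{tracesec} concerns a general self-adjoint operator. It bounds the total length of a group of enclosures from below by the trace norm of a residual. The proof combines a factorisation of the kind introduced by Krein and Langer \cite{KL} with a device for Riccati equations familiar from the entropy estimate of Osserman and Sarnak \cite{OS}. Section~\ref{highsec} collects the facts that we need about high eigenfunctions and about the residual on a single element.

Section~\ref{lowersec} contains the proof of \eqref{main}, see Corollary~\ref{upper}. It also shows that a residual as small as the gap at $\lambda_j$ requires at least a constant multiple of $j^{r/(r-1)}$ elements (Theorem~\ref{residual}). The closest earlier work in this direction concerns regular meshes. Zhang \cite{Zhang} and Xie and Zhang \cite{XZ} count the Galerkin eigenvalues that have a prescribed relative accuracy, and Galkowski \cite{Galkowski} bounds from below the error in piecewise polynomial approximation of oscillatory functions. Such estimates suggest the exponent $1-1/r$. They do not give a sharp constant or cover arbitrary meshes, and the distance from $\lambda_j$ to the second order spectrum is not even comparable with the least residual, uniformly in $j$ (Corollary~\ref{loss}).

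Section~\ref{exactsec} gives exact asymptotics on uniform meshes. For fixed $j$ the half-length of the enclosure is asymptotic to $c_rh^{r-1}\|\psi_j^{(r+1)}\|$, where $\psi_j$ is the normalised eigenfunction (Theorem~\ref{fixed}). At the critical scale the second order spectrum, measured in gaps, converges to $\ZZ\pm i\gamma$, where $\gamma$ is the Floquet exponent of a Hill equation along the classical orbit (Theorem~\ref{hill}). On the line both statements require the mesh to cover a long enough interval. The second is proved by Tartar's method of oscillating test functions, as in \cite{CM}, and it yields the sharpness of \eqref{main}. Section~\ref{benchsec} evaluates the results for the harmonic and anharmonic oscillators.

\subsubsection*{Notation}

Let $A$ be self-adjoint and let $\cL\subset\dom(A)$ be a finite-dimensional subspace. The second order spectrum $\spec_2(A,\cL)$ consists of those $z\in\mathbb{C}$ for which some $u\in\cL\setminus\{0\}$ satisfies
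\begin{equation}\label{pencil}
 \langle Au,Av\rangle-2z\langle Au,v\rangle+z^2\langle u,v\rangle=0
 \qquad\forall v\in\cL.
\end{equation}
We call $u$ a vector associated with $z$. The set $\spec_2(A,\cL)$ is symmetric about $\RR$, and it follows real affine changes of $A$. By \cite{Shar,LS}, $\cE(z)\cap\spec(A)\neq\varnothing$ for each of its points.

The trace and Hilbert--Schmidt norms are $\|\cdot\|_1$ and $\|\cdot\|_2$. A set written as a subscript to a norm or an inner product is the domain of integration. The polynomials of degree at most $d$ form the space $\mathbb{P}_d$. The letter $C$ denotes constants which may change from line to line.

\section{The total length of the enclosures}\label{tracesec}

In this section $A$ is any self-adjoint operator.

\begin{lem}\label{trace}
Let $z_1,\ldots,z_M\in\spec_2(A,\cL)$ be distinct, with $\Im z_l>0$ and associated vectors $u_l$. These vectors are linearly independent. Let $P$ be the orthogonal projection onto their span. Then, for all $t\in\RR$,
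\begin{align}
 \|(A-t)u_l\|&=|z_l-t|\,\|u_l\|,\label{t0}\\
 \|(1-P)AP\|_1&\leq\sum_l\Im z_l,\label{t1}\\
 \|(A-t)P\|_2^2&\leq\sum_l(\Re z_l-t)^2+2\Big(\sum_l\Im z_l\Big)^2.\label{t2}
\end{align}
\end{lem}

\begin{proof}
We may assume $t=0$. For $u=u_l$ and $v=u_{l'}$, the left side of \eqref{pencil} is a polynomial in $z$ which vanishes at the two distinct points $z_l$ and $\overline{z_{l'}}$. Hence
\[
 2\langle Au_l,u_{l'}\rangle=(z_l+\overline{z_{l'}})\langle u_l,u_{l'}\rangle,
 \qquad
 \langle Au_l,Au_{l'}\rangle=z_l\overline{z_{l'}}\langle u_l,u_{l'}\rangle.
\]
The second identity gives $\|A\sum\xi_lu_l\|=\|\sum z_l\xi_lu_l\|$ for all scalars $\xi_l$, and in particular \eqref{t0}. If $\sum\xi_lu_l=0$, iteration shows that $\sum z_l^d\xi_lu_l=0$ for every $d\geq0$, so all $\xi_l$ vanish.

Define $Z$ on $\ran P$ by $Zu_l=z_lu_l$, and write $Z=T+iY$ with $T$ and $Y$ self-adjoint. The two identities say that $Tu=PAu$ and $\|Zu\|=\|Au\|$. So the restriction $S$ of $(1-P)A$ to $\ran P$ satisfies
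\begin{equation}\label{riccati}
 S^*S=Z^*Z-T^2=Y^2+i(TY-YT).
\end{equation}

We claim that $Y>0$. Let $v(\tau)=e^{i\tau Z}v_0$ with $v_0\neq0$. Then $v(\tau)\to0$ as $\tau\to+\infty$, and
\[
 \frac{\mathrm{d}}{\mathrm{d}\tau}\|v\|^2=-2\langle Yv,v\rangle,
 \qquad
 \frac{\mathrm{d}}{\mathrm{d}\tau}\langle Yv,v\rangle=-\|Sv\|^2-\|Yv\|^2.
\]
By the first equation $Yv(\tau)$ does not vanish identically for $\tau\geq0$. Integrating the second gives $\langle Yv_0,v_0\rangle>0$.

Multiply \eqref{riccati} by $Y^{-1}$ and take traces. The commutator drops out, so $\tr(S^*SY^{-1})=\tr Y$. Therefore
\[
 \|S\|_1\leq\|SY^{-1/2}\|_2\,\|Y^{1/2}\|_2=\tr Y=\sum_l\Im z_l.
\]
Finally,
\[
 \|AP\|_2^2=\tr T^2+\tr Y^2=\Re\tr Z^2+2\tr Y^2\leq\sum_l(\Re z_l)^2+2(\tr Y)^2.\qedhere
\]
\end{proof}

\section{Schr\"odinger operators at high energy}\label{highsec}

From now on we fix integers $r\geq3$ and $m\geq1$, and a real polynomial
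\[
 V(x)=x^{2m}+\text{terms of lower degree}.
\]
The operator $A$ is either $H=-\mathrm{d}^2/\mathrm{d}x^2+V$ on $L^2(\RR)$, or its Dirichlet realisation $H_L$ on $L^2(-L,L)$ for a fixed $L>0$. Its eigenvalues are $\lambda_1<\lambda_2<\ldots$, with real normalised eigenfunctions $\psi_j$.

A \emph{mesh} $\Xi$ is any partition of a compact interval into finitely many intervals, called elements. For $A=H_L$ the interval is $[-L,L]$. Let $\cL(\Xi)$ be the space of all $u\in\dom(A)$ which belong to $\mathbb{P}_r$ on each element and vanish off the mesh. These are the $C^1$ piecewise polynomials with $u=0$ at both ends of the mesh, and also $u'=0$ there if $A=H$. For $A=H_L$ and a uniform mesh, this is the space $V_h(1,r,\Xi)$ of \cite{BH}.

No subspace of $\cL(\Xi)$ has a real point $z$ in its second order spectrum. Indeed, \eqref{pencil} with $v=u$ would give $Vu=u''+zu$, and a comparison of degrees on each element would give $u=0$.

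The natural scales at the eigenvalue $\lambda=\lambda_j$, for large $j$, are as follows. Let $k=\lambda^{1/2}$, $q=\lambda-V$ and
\[
 \begin{aligned}
 X&=\lambda^{1/(2m)},& p(y)&=(1-y^{2m})^{1/2}&&\text{if }A=H,\\
 X&=L,& p(y)&=1&&\text{if }A=H_L.
 \end{aligned}
\]
When $p$ multiplies a function of $x$, it is evaluated at $y=x/X$. Set
\[
 a=\int_{-1}^1p,\qquad b=\int_{-1}^1\frac1p,\qquad
 \theta(y)=\frac{\pi}{b}\int_{-1}^y\frac1p,\qquad
 \omega=\frac{2\pi k}{bX}.
\]
Thus $\theta\in[0,\pi]$ is the angle variable on half of the classical orbit. We also write
\[
 B_\eta=[-(1-\eta)X,(1-\eta)X]\quad(0<\eta<1),
 \qquad \tn{u}^2=\|u\|^2+k^{-2}\|u'\|^2.
\]

Unless stated otherwise, limits are taken along a sequence on which $j\to\infty$. Meshes and functions may vary along this sequence, whose index we suppress. Observe that $kX\to\infty$, that $\omega/k^2\to0$, that $k^{-2}q(Xy)\to p(y)^2$ uniformly on $[-1,1]$, and that
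\begin{equation}\label{qbound}
 |q^{(d)}(x)|\leq Ck^2X^{-d}\qquad\text{for }|x|\leq3X\text{ and }d\geq0.
\end{equation}
Moreover $q\leq2k^2$ everywhere, once $j$ is large.

The next lemma puts classical asymptotic formulas in the form that we need.

\begin{lem}\label{wkb}
For a suitable choice of the signs of the eigenfunctions, the following hold for every fixed $l\in\ZZ$.
\begin{enumerate}
\item[(a)] $akX\sim\pi j$ and $\mu_l:=(\lambda_{j+l}-\lambda)/\omega\to l$.
\item[(b)] There are real functions $\Phi=\Phi_j$, independent of $l$, such that $\Phi'/(kX)\to p$ and
\[
 X^{1/2}\Big(\psi_{j+l}-\frac{i\psi_{j+l}'}{kp}\Big)(Xy)
 =\Big(\frac{2}{bp(y)}\Big)^{1/2}e^{i(\Phi(y)+l\theta(y))}+o(1),
\]
both locally uniformly for $y\in(-1,1)$.
\item[(c)] $\lim_{\eta\to0}\limsup_{j\to\infty}\tn{\psi_{j+l}}_{B_\eta^c}=0$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $A=H_L$. Then $\lambda_j=(\pi j/2L)^2+O(1)$, and $\psi_j$ differs from $L^{-1/2}\sin(\pi j(x+L)/2L)$ by a function which is $O(1/j)$ and has derivative $O(1)$ \cite[Chapter~2]{PT}. This gives (a) and (b) with $\Phi=j\theta-\pi/2$.

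Let $A=H$. For large $E$, the polynomial $E-V$ has exactly two real zeros $x_\pm(E)\sim\pm E^{1/(2m)}$, both simple. Put $S(x,E)=\int_{x_-(E)}^x(E-V)^{1/2}$. The WKB formulas for two simple turning points state that
\begin{gather}
 S(x_+(\lambda),\lambda)=(j-\tfrac12)\pi+o(1),\label{bs}\\
 q^{1/4}\psi_j-iq^{-1/4}\psi_j'=\kappa_j\big(e^{i(S(x,\lambda)-\pi/4)}+o(1)\big)
 \quad\text{uniformly on each }B_\eta,\label{lg}
\end{gather}
where we choose the sign of $\psi_j$ so that $\kappa_j>0$. See \cite[Chapter~VII]{Titchmarsh} and \cite[Chapters~11 and 13]{Olver}. In the variable $y$, the large parameter is $kX$ and the potential $V(Xy)/\lambda$ converges coefficientwise to $y^{2m}$.

By rescaling, $S(x_+(\lambda),\lambda)\sim akX$. So \eqref{bs} gives $akX\sim\pi j$ and $\lambda_{j+l}/\lambda\to1$. When $E/\lambda\to1$, rescaling also gives
\[
 \omega\frac{\mathrm{d}}{\mathrm{d}E}S(x_+(E),E)\to\pi,
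 \qquad \omega\,\partial_ES(Xy,E)\to\theta(y),
\]
the latter locally uniformly. The first limit and \eqref{bs} complete (a). The second limit and \eqref{lg} give (b) with $\Phi(y)=S(Xy,\lambda)-\pi/4$, provided that $\kappa_j^2\sim2k/(bX)$.

To check this, note that $\Phi'/(kX)\to p$ implies
\begin{equation}\label{rl}
 \int_{|y|<1-\eta}f(y)e^{2i\Phi(y)}\dd y\to0
\end{equation}
for continuous $f$. (For smooth $f$, replace $f$ by $f\Phi'/(kXp)$ and integrate by parts.) Thus \eqref{lg} yields
\[
 \|\psi_j\|_{B_\eta}^2=\frac{\kappa_j^2X}{2k}\Big(\int_{|y|<1-\eta}\frac1p+o(1)\Big).
\]
Now $(\psi_j'^2+q\psi_j^2)'=-V'\psi_j^2$, and $\pm V'\geq k^2/(CX)$ for $\pm x\geq X/2$. Integrate over the two components of $B_\eta^c$ and use \eqref{lg} at their ends. For $\eta<1/2$ this gives
\[
 \|\psi_j\|_{B_\eta^c}^2\leq C\frac{\kappa_j^2X}{k}\big(p(1-\eta)+o(1)\big),
\]
with $C$ independent of $\eta$. Since $p(1)=0$, letting $\eta\to0$ proves the claim about $\kappa_j$.

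It remains to show (c) for both operators. By (b) and \eqref{rl}, $\|\psi_{j+l}\|^2_{B_\eta}\to\int_{|y|<1-\eta}(bp)^{-1}$, which tends to $1$ as $\eta\to0$. For the derivative, take a smooth function $0\leq\chi\leq1$ of $x/X$, equal to $0$ on $B_{2\eta}$ and to $1$ off $B_\eta$. Then
\[
 \int\chi\,\psi_{j+l}'^2=\int\Big(\chi(\lambda_{j+l}-V)+\frac{\chi''}{2}\Big)\psi_{j+l}^2
 \leq k^2\big(2\|\psi_{j+l}\|^2_{B_{2\eta}^c}+o(1)\big).\qedhere
\]
\end{proof}

The size of the interpolation error is determined by the derivative of order $r+1$. A trial function has no useful derivative of that order, so we introduce a substitute. Define polynomials $\alpha_d$ and $\beta_d$ by
\[
 \alpha_0=1,\quad\beta_0=0,\qquad
 \alpha_{d+1}=\alpha_d'-q\beta_d,\quad\beta_{d+1}=\alpha_d+\beta_d'.
\]
Every solution of $\phi''+q\phi=0$ satisfies $\phi^{(d)}=\alpha_d\phi+\beta_d\phi'$. Let
\[
 Ru=\alpha_{r+1}u+\beta_{r+1}u',
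 \qquad
 R_0u=\begin{cases}(-1)^{(r+1)/2}\,u&\text{for $r$ odd},\\ (-1)^{r/2}\,u'/(kp)&\text{for $r$ even},\end{cases}
\]
the latter for $|x|<X$. By Lemma~\ref{wkb}(b),
\begin{equation}\label{r0psi}
 X^{1/2}(R_0\psi_{j+l})(Xy)=\Big(\frac{2}{bp}\Big)^{1/2}\cos\Big(\Phi+l\theta+\frac{(r+1)\pi}{2}\Big)+o(1)
\end{equation}
locally uniformly. Together with \eqref{rl} and $\mathrm{d}y/(bp)=\mathrm{d}\theta/\pi$, this gives, for $d\geq0$,
\begin{equation}\label{gram}
 \langle p^dR_0\psi_{j+l'},R_0\psi_{j+l}\rangle_{B_\eta}\to
 \frac1\pi\int_{|y|<1-\eta}p^d\cos\big((l-l')\theta\big)\dd\theta(y).
\end{equation}

We measure energy in gaps by means of $D=(A-\lambda)/\omega$. Call a sequence $u\in\dom(A)$ \emph{tame} if $\|u\|+\|Du\|=O(1)$. Write $\hat u(l)=\langle u,\psi_{j+l}\rangle$ for $l>-j$ and $\hat u(l)=0$ otherwise. For $\Lambda\in\mathbb{N}$ put $u^\Lambda=\sum_{|l|\leq\Lambda}\hat u(l)\psi_{j+l}$.

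\begin{lem}\label{tame}
Let $u$ be tame, and fix $\eta$ and $\Lambda$.
\begin{enumerate}
\item[(a)] $\tn{u}\leq2\|u\|+o(1)$ and $\limsup\|u-u^\Lambda\|\leq\Lambda^{-1}\limsup\|Du\|$. In particular, $\hat u$ has a convergent subsequence in $\ell^2(\ZZ)$.
\item[(b)] $\|k^{-r-1}Ru-p^{r+1}R_0u\|_{B_\eta}\to0$ and $\|(R_0u)'\|_{B_\eta}=O(k)$.
\item[(c)] $\|R_0u\|_{B_\eta}\leq\|u\|+o(1)$ and $\sup_{B_\eta}|R_0u|^2=O(1/X)$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $f=(A-\lambda)u=-u''-qu$, so that $\|f\|=O(k/X)=o(k^2)$.

(a) We have $\|u'\|^2=\langle f+qu,u\rangle\leq2k^2\|u\|^2+o(k^2)$. For large $j$, $|\mu_l|\geq\Lambda$ whenever $|l|>\Lambda$, by Lemma~\ref{wkb}(a) and the monotonicity of $\mu_l$.

(b) The terms of $Ru$ without derivatives of $q$ add up to $(-q)^{(r+1)/2}u$ for odd $r$, and to $(-q)^{r/2}u'$ for even $r$. By \eqref{qbound}, the others are bounded by $Ck^{r+1}(kX)^{-1}(|u|+|u'|/k)$. This proves the first claim. The second follows from $\|u'\|=O(k)$ and $\|u''\|_{B_\eta}=O(k^2)$.

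(c) The first claim is trivial for odd $r$. For even $r$, take a smooth function $0\leq\chi\leq1$ of $x/X$, equal to $1$ on $B_\eta$ and supported in $B_{\eta/2}$. Integration by parts gives
\[
 \int\frac{\chi|u'|^2}{k^2p^2}
 =\int\frac{\chi\,(qu+f)\overline u}{k^2p^2}-\int\Big(\frac{\chi}{k^2p^2}\Big)'u'\overline u
 \leq\|u\|^2+o(1).
\]
For the second claim let $W=|u|^2+|u'|^2/q$ on $B_\eta$. Then $\int W=O(1)$ and $W'=-2\Re(f\overline{u'})/q-q'|u'|^2/q^2$, so $\int|W'|=O(1/X)$. Hence $\sup W=O(1/X)$.
\end{proof}

We now turn to a single element $I$ of length $h$. Let $Q$ be the orthogonal projection of $L^2(I)$ onto the orthogonal complement of $\mathbb{P}_{r-2}$. Let $\Pi f$ be the mean value of $f$ on $I$. Let $\ell_I$ be the Legendre polynomial of degree $r-1$ on $I$, with mean square $1$ and positive leading coefficient, and put $Jf=(\Pi f)\ell_I$. Then $J$ is a contraction, and
\begin{equation}\label{qj}
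 \begin{gathered}
 QJ=J,\qquad\langle Jf_1,Jf_2\rangle=\langle f_1,\Pi f_2\rangle,\\
 \|Qf\|\leq\|f-\Pi f\|\leq h\|f'\|,\qquad\|Qf\|\leq h^{r-1}\|f^{(r-1)}\|.
 \end{gathered}
\end{equation}
The monic Legendre polynomial of degree $d$ on $[0,1]$ has norm $(d!)^2/((2d)!\sqrt{2d+1})$. Therefore
\begin{equation}\label{legendre}
 Q\frac{x^{r-1}}{(r-1)!}=c_rh^{r-1}\ell_I.
\end{equation}
On a union of elements, $Q$, $\Pi$ and $J$ act element by element. In the next lemma $k$, which also enters $\tn{\cdot}$, may be any positive number.

\begin{lem}\label{local}
Suppose that $kh\leq1$ and that $|q^{(d)}|\leq C_0k^{d+2}$ on $I$ for all $d\geq0$. Let $u\in W^{2,2}(I)$ and $f=-u''-qu$. Then $\|Ru\|_I\leq Ck^{r+1}\tn{u}_I$ and
\[
 \|Q(f+u'')-c_rh^{r-1}JRu\|_I\leq Ckh\big(\|f\|_I+h^{r-1}k^{r+1}\tn{u}_I\big),
\]
where $C$ depends only on $C_0$ and $r$. If $u\in\mathbb{P}_r$, then $Q(f+u'')=Qf$.
\end{lem}

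\begin{proof}
The recursion gives $|\alpha_d|\leq Ck^d$ and $|\beta_d|\leq Ck^{d-1}$ for $d\leq r+2$, and each differentiation costs a further factor $k$. This proves the bound on $Ru$.

Since $f+u''=-qu$, we must estimate $Q(qu)+c_rh^{r-1}JRu$. Write $u=\phi+v$, where $\phi''+q\phi=0$ and $v=v'=0$ at the left end of $I$. Then $v''=-f-qv$ and $h^2|q|\leq C_0$, so Gronwall's inequality gives
\[
 \|v\|+h\|v'\|\leq Ch^2\|f\|,\qquad\tn{v}\leq Chk^{-1}\|f\|.
\]
The contribution of $v$ is therefore at most $C((kh)^2+(kh)^r)\|f\|$.

For $\phi$ we have $-q\phi=\phi''$ and $R\phi=\phi^{(r+1)}$. By \eqref{legendre} and \eqref{qj}, its contribution is
\begin{align*}
 \Big\|Q\Big(\phi''-\Pi\phi^{(r+1)}\frac{x^{r-1}}{(r-1)!}\Big)\Big\|
 &\leq h^{r-1}\|\phi^{(r+1)}-\Pi\phi^{(r+1)}\|\\
 &\leq h^r\|\phi^{(r+2)}\|\leq Ch^rk^{r+2}\big(\tn{u}+\tn{v}\big).
\end{align*}
Adding the two contributions proves the estimate. If $u\in\mathbb{P}_r$, then $Qu''=0$.
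\end{proof}

\section{Lower bounds on arbitrary meshes}\label{lowersec}

We first estimate the trace norm in \eqref{t1} in terms of the number of elements alone. The idea is to pair the residual with Legendre polynomials, which are almost orthogonal to tame trial functions.

\begin{lem}\label{dual}
Fix $s>0$, $M\in\mathbb{N}$ and $\eta\in(0,1)$. Let $j\to\infty$, and let $\Xi$ have $n$ elements, where $j\geq sC_rn^{1-1/r}$. Let $u_1,\ldots,u_M\in\cL(\Xi)$ be orthonormal and tame, let $P$ be the orthogonal projection onto their span, and put
\[
 \sigma(y)=X\sum_{l=1}^M|(R_0u_l)(Xy)|^2.
\]
Then
\[
 \|(1-P)DP\|_1\geq\frac{s^r}{2}\Big(\frac1a\int_{|y|<1-\eta}(bp^{r+1}\sigma)^{1/r}\dd y\Big)^r-o(1).
\]
\end{lem}

\begin{proof}
Define $n_*\geq n$ by $j=sC_rn_*^{1-1/r}$. By Lemma~\ref{wkb}(a),
\begin{equation}\label{scale}
 \frac{c_rk^{r+1}}{\omega}\Big(\frac{X}{n_*}\Big)^{r-1}
 =\frac{bc_r}{2\pi}\frac{(kX)^r}{n_*^{r-1}}\to\frac b2\Big(\frac sa\Big)^r.
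\end{equation}
Fix $\varepsilon>0$. Divide $B_\eta$ into $\lceil\varepsilon n_*\rceil$ equal parts, and subdivide these at the nodes of $\Xi$. The resulting partition has $n'\leq(1+\varepsilon)n_*+2$ elements, and each $u_l$ is in $\mathbb{P}_r$ on each of them. Below, $Q$, $\Pi$ and $J$ refer to this partition, and $h(x)$ is the length of the element containing $x$. Since $h\leq2X/(\varepsilon n_*)$, we have $k\max h\to0$, and $h^{r-1}k^{r+1}/\omega$ is uniformly bounded. Put
\[
 \Gamma(x)=c_r\,h(x)^{r-1}(kp)^{r+1}/\omega.
\]

For $u\in\ran P$, let $Uu=JR_0u$ on $B_\eta$ and $Uu=0$ elsewhere. Every sequence of unit vectors in $\ran P$ is tame, so $\|U\|\leq1+o(1)$ by Lemma~\ref{tame}(c). For unit vectors $u,v\in\ran P$,
\[
 |\langle Uu,v\rangle|=|\langle Uu,Qv\rangle_{B_\eta}|\leq C\max h\,\|v'\|\to0.
\]
Thus $\|PU\|\to0$, and
\[
 \|(1-P)DP\|_1\geq\Big|\sum_l\langle(1-P)Du_l,Uu_l\rangle\Big|-o(1)
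 =\Big|\sum_l\langle QDu_l,JR_0u_l\rangle_{B_\eta}\Big|-o(1).
\]
By Lemmas~\ref{local} and \ref{tame}(b), $QDu_l=J(\Gamma R_0u_l)+o(1)$ and $\Pi R_0u_l=R_0u_l+o(1)$ in $L^2(B_\eta)$. So \eqref{qj} gives
\[
 \|(1-P)DP\|_1\geq\sum_l\int_{B_\eta}\Gamma|R_0u_l|^2\dd x-o(1)
 =\frac{c_rk^{r+1}}{\omega}\int h(Xy)^{r-1}p^{r+1}\sigma\dd y-o(1).
\]
Here and in the rest of the proof, $y$ ranges over $|y|<1-\eta$. As $\int h(Xy)^{-1}\dd y=n'/X$, H\"older's inequality yields
\[
 \int h(Xy)^{r-1}p^{r+1}\sigma\dd y\geq\Big(\frac{X}{n'}\Big)^{r-1}\Big(\int(p^{r+1}\sigma)^{1/r}\dd y\Big)^r.
\]
The last integral stays bounded. Apply \eqref{scale} and let $\varepsilon\to0$.
\end{proof}

For a single eigenvalue the density $\sigma$ oscillates, and a mesh can be adapted to these oscillations. For a long run of eigenvalues the oscillations average out. This leads to the following lower bound, in which the potential enters only through the gap $\omega\sim\lambda_{j+1}-\lambda_j$.

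\begin{thm}\label{mean}
Let $K,s,\varepsilon>0$. There exists $M_0$ such that, for each $M\geq M_0$, the following holds for all sufficiently large $j$. Let $\Xi$ be any mesh with $n$ elements, where $j\geq sC_rn^{1-1/r}$, and let $\cL$ be any subspace of $\cL(\Xi)$. Let $z_1,\ldots,z_M$ be distinct points of $\spec_2(A,\cL)$ in the upper half-plane with $|z_l-\lambda_{j+l}|\leq K\omega$. Then the mean length of their enclosures satisfies
\[
 \frac1M\sum_{l=1}^M2\Im z_l\geq(s^r-\varepsilon)\,\omega.
\]
\end{thm}

\begin{proof}
Fix $M$ and consider any sequence of such data with $j\to\infty$. In this proof the constants $C$ do not depend on $M$ or $\eta$. The points $\zeta_l=(z_l-\lambda)/\omega$ lie in $\spec_2(D,\cL)$, and $|\zeta_l-\mu_l|\leq K$. Let $P$ be the projection of Lemma~\ref{trace} and let $t=(M+1)/2$. For large $j$, the inequality $|\mu_l-t|<M/2$ holds exactly when $1\leq l\leq M$, and \eqref{t2} gives
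\begin{equation}\label{second}
 \|(D-t)P\|_2^2\leq\sum_{l=1}^M(\mu_l-t)^2+CM^2.
\end{equation}
In particular, unit vectors in $\ran P$ are tame.

We show that $\ran P$ is close to the span of $\psi_{j+1},\ldots,\psi_{j+M}$. The numbers $\nu_l=\|P\psi_{j+l}\|^2$, $l>-j$, lie in $[0,1]$ and add up to $M$. The left side of \eqref{second} equals $\sum_l(\mu_l-t)^2\nu_l$. Hence
\[
 \sum_{l>-j}\Big((\mu_l-t)^2-\frac{M^2}{4}\Big)\big(\nu_l-\mathbf{1}_{[1,M]}(l)\big)\leq CM^2,
\]
and every term of this sum is non-negative. For large $j$, the first factor is at least $M^{3/2}/2$ whenever $|l-t|\geq M/2+M^{1/2}$. At most $2M^{1/2}+2$ other indices lie outside $[1,M]$. It follows that
\[
 M-\sum_{l=1}^M\nu_l=\sum_{l\notin[1,M]}\nu_l\leq CM^{1/2}.
\]
By the singular value decomposition, there are orthonormal bases $(u_l)$ of $\ran P$ and $(v_l)$ of $\operatorname{Span}\{\psi_{j+1},\ldots,\psi_{j+M}\}$ with $\langle u_l,v_{l'}\rangle=\tau_l\delta_{ll'}$ and $0\leq\tau_l\leq1$. Since $\sum\tau_l^2=\sum_{l=1}^M\nu_l$,
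\[
 \sum_l\|u_l-v_l\|^2=2\sum_l(1-\tau_l)\leq2\sum_l(1-\tau_l^2)\leq CM^{1/2}.
\]

Form the densities $\sigma$ and $\sigma_0$ from $(u_l)$ and $(v_l)$ as in Lemma~\ref{dual}. By Lemma~\ref{tame}(c),
\[
 \int_{|y|<1-\eta}|\sigma-\sigma_0|\leq\sum_l\|R_0(u_l-v_l)\|_{B_\eta}\|R_0(u_l+v_l)\|_{B_\eta}
 \leq CM^{3/4}+o(1).
\]
The density $\sigma_0$ does not depend on the choice of orthonormal basis, so it can be computed from \eqref{r0psi}. As $|\sum_{l=1}^Me^{2il\theta}|\leq1/\sin\theta$, we get $|bp\sigma_0-M|\leq1/\sin\theta+o(1)$. Consequently
\[
 \limsup\int_{|y|<1-\eta}\Big|\frac{bp^{r+1}\sigma}{M}-p^r\Big|\leq\delta:=CM^{-1/4}+C(\eta)M^{-1}.
\]
Now use \eqref{t1}, Lemma~\ref{dual}, the inequality $|\xi_1^{1/r}-\xi_2^{1/r}|\leq|\xi_1-\xi_2|^{1/r}$ and H\"older's inequality. They give
\[
 \liminf\frac2M\sum_l\Im\zeta_l\geq\frac{s^r}{a^r}\Big(\int_{|y|<1-\eta}p\;-\;2\delta^{1/r}\Big)_+^r.
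\]
The right side exceeds $s^r-\varepsilon$ if we first take $\eta$ small and then $M$ large. For such $M$ there is no sequence of counterexamples with $j\to\infty$.
\end{proof}

Let $N(\cL)$ be the largest $N$ for which there are $z_1,\ldots,z_N\in\spec_2(A,\cL)$ such that $\lambda_l\in\cE(z_l)$ for all $l$ and the intervals $\cE(z_l)$ are pairwise disjoint. Let $N(n)$ be the maximum of $N(\cL)$ over all meshes $\Xi$ with $n$ elements and all subspaces $\cL\subset\cL(\Xi)$. Allowing subspaces covers elements of higher smoothness.

\begin{col}\label{upper}
For $A=H$ and for $A=H_L$,
\[
 \limsup_{n\to\infty}\frac{N(n)}{n^{1-1/r}}\leq C_r.
\]
\end{col}

\begin{proof}
Suppose that the upper limit exceeds $sC_r$ for some $s>1$. Take $K=2$, and choose $\varepsilon$ and $M\geq M_0$ so that $s^r-\varepsilon>1+1/M$. Along a sequence of values of $n$, the index $j=N(n)-M-1$ satisfies $j\geq sC_rn^{1-1/r}$. Take points $z_l$ realising $N(n)$, with $\Im z_l>0$.

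For $1\leq l\leq M$, disjointness forces $\cE(z_{j+l})\subset(\lambda_{j+l-1},\lambda_{j+l+1})$. Hence $|z_{j+l}-\lambda_{j+l}|\leq\sqrt2\,\Im z_{j+l}\leq2\omega$ for large $j$. The total length of these $M$ intervals is at most $\lambda_{j+M+1}-\lambda_j=(M+1+o(1))\omega$. This contradicts Theorem~\ref{mean}.
\end{proof}

The constant $C_r$ refers to the intervals $\cE(z)$. The exponent, however, already applies to a single eigenvalue and a single trial function.

\begin{thm}\label{residual}
For every $K>0$ there exists $C$, depending only on $K$, $r$ and $A$, with the following property. If $\Xi$ is any mesh with $n$ elements and some $u\in\cL(\Xi)$ of norm $1$ satisfies
\[
 \|(A-\lambda_j)u\|\leq K(\lambda_{j+1}-\lambda_j),
\]
then $j\leq Cn^{1-1/r}$.
\end{thm}

\begin{proof}
Otherwise there is a sequence of such $u$ with $j/n^{1-1/r}\to\infty$. Then $\|Du\|\leq K+o(1)$, and Lemma~\ref{dual} applies with $M=1$ and every $s$. So $\int_{|y|<1-\eta}\sigma^{1/r}\to0$ for each $\eta$. By Lemma~\ref{tame}(c), $\sigma$ is bounded on this interval. Hence $\|R_0u\|_{B_\eta}\to0$ for each $\eta$.

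Fix $\Lambda\geq4K$. By Lemma~\ref{tame}, $\|u^\Lambda\|\geq\frac34-o(1)$ and $\|R_0(u-u^\Lambda)\|_{B_\eta}\leq\frac14+o(1)$. For $d=0$, the limit in \eqref{gram} tends to $\delta_{ll'}$ as $\eta\to0$. So $\|R_0u^\Lambda\|_{B_\eta}\geq\frac23\|u^\Lambda\|$ for a small fixed $\eta$ and all large $j$. Then $\|R_0u\|_{B_\eta}\geq\frac14-o(1)$, a contradiction.
\end{proof}

By \eqref{t0}, the disc about $\lambda_j$ in \cite[Corollary~4.6]{BH} contains no point of $\spec_2(A,\cL(\Xi))$ once $j>Cn^{1-1/r}$, whatever the mesh. The theorem also limits any bound which certifies that $[t_1,t_2]$ meets the spectrum by exhibiting a non-zero $u\in\cL(\Xi)$ with $\langle(A-t_1)u,(A-t_2)u\rangle\leq0$, as the Temple--Lehmann bounds in \cite[Lemma~2.1]{BH2} do. Indeed, if $\lambda_j\in[t_1,t_2]$, then $\|(A-\lambda_j)u\|\leq(t_2-t_1)\|u\|$. So $t_2-t_1$ can be at most $K$ gaps only if $j\leq Cn^{1-1/r}$.

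\section{Exact asymptotics on uniform meshes}\label{exactsec}

In this section $\Xi$ is uniform with step $h$. We use the following interpolant. Let $\phi\in\dom(A)$ be smooth and vanish off the mesh. On each element let $w\in\mathbb{P}_r$ be determined by $w''=\phi''-Q\phi''$, and by $w=\phi$ and $w'=\phi'$ at the left end. Since $Q\phi''\perp\mathbb{P}_1$, the same two conditions hold at the right end. Thus $w\in\cL(\Xi)$, and
\begin{equation}\label{interp}
 \begin{gathered}
 \|w-\phi\|\leq h^2\|Q\phi''\|,\\
 (A-\lambda)w=(A-\lambda)\phi+Q\phi''-q(w-\phi).
 \end{gathered}
\end{equation}
Moreover $w$ vanishes on every element on which $\phi$ does. Lemma~\ref{local} will only be applied on the remaining elements.

We begin with a fixed eigenvalue. The next statement shows exactly how far the power of $h$ in \cite[Corollary~4.6]{BH} can be raised for our potentials.

\begin{thm}\label{fixed}
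Fix $j$ and let $h\to0$. If $A=H$, assume that the mesh covers the interval $|x|\leq\log(1/h)$. Then there are points $z\in\spec_2(A,\cL(\Xi))$ with $z\to\lambda_j$, and all such points satisfy
\[
 z=\lambda_j\pm i\,c_rh^{r-1}\|\psi_j^{(r+1)}\|+o(h^{r-1}).
\]
\end{thm}

\begin{proof}
Put $\varepsilon=c_rh^{r-1}$. In this proof we use Lemma~\ref{local} with $k=(\log(1/h))^m$, so that $k^dh\to0$ for every $d$. If $A=H_L$, let $\phi=\psi_j$. If $A=H$, let $\phi=\chi\psi_j$, where $\chi$ has uniformly bounded derivatives, equals $1$ for $|x|\leq\log(1/h)-1$, and vanishes for $|x|\geq\log(1/h)$. On the line, $\psi_j$ and its derivatives decay faster than any exponential. So $\phi-\psi_j$ and its derivatives are smaller than any power of $h$ in $L^2$, even after multiplication by a fixed polynomial. By Lemma~\ref{local}, $Q\phi''=\varepsilon JR\phi+o(\varepsilon)$, and \eqref{interp} gives
\[
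 w=\psi_j+o(\varepsilon),\qquad(A-\lambda)w=\varepsilon JR\phi+o(\varepsilon).
\]

This holds for every $j$, so the spaces $\cL(\Xi)$ approximate each vector of $\dom(A)$ in the graph norm. Under that hypothesis, every isolated eigenvalue of finite multiplicity is a limit of points of the second order spectra. See \cite{BS,Strauss}, and \cite[Lemma~2.4]{BH} for the reduction to a bounded operator.

Now let $\zeta=z-\lambda\to0$, let $u$ be a unit vector associated with $z$, and let $f=(A-\lambda)u$. By \eqref{t0}, $\|f\|=|\zeta|$. After multiplication by a phase, $u\to\psi_j$ in the graph norm, and hence in $W^{1,2}$. Testing against $w$ gives
\[
 \langle f,(A-\lambda)w\rangle-2\zeta\langle f,w\rangle+\zeta^2\langle u,w\rangle=0.
\]
Here $\langle u,w\rangle\to1$ and $\langle f,w\rangle=\langle f,w-\psi_j\rangle=o(\varepsilon)$. By Lemma~\ref{local} and \eqref{qj},
\[
 \langle f,(A-\lambda)w\rangle=\varepsilon\langle Qf,JR\phi\rangle+o(\varepsilon|\zeta|)
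 =\varepsilon^2\langle Ru,\Pi R\phi\rangle+o(\varepsilon|\zeta|+\varepsilon^2).
\]
Furthermore
\[
 \langle Ru,\Pi R\phi\rangle=\langle u,\alpha_{r+1}R\phi\rangle+\langle u',\beta_{r+1}R\phi\rangle+O(k^{r+1}h)
 \to\|\psi_j^{(r+1)}\|^2.
\]
Therefore $(1+o(1))\zeta^2+\varepsilon^2\|\psi_j^{(r+1)}\|^2=o(\varepsilon|\zeta|+\varepsilon^2)$. So $\zeta/\varepsilon$ is bounded, and its square tends to $-\|\psi_j^{(r+1)}\|^2$.
\end{proof}

We now let $j$ grow as the mesh is refined, and $k=\lambda_j^{1/2}$ again. The relevant parameter is
\[
 G_j(h)=\frac{c_rh^{r-1}k^{r+1}}{\omega}=\frac{bc_r}{2\pi}\,h^{r-1}k^rX.
\]
Let $\varrho$ be the even $2\pi$-periodic function with $\varrho(\theta(y))=p(y)$. This is the modulus of the momentum along the rescaled classical orbit. For $G\geq0$ consider the Hill equation
\begin{equation}\label{hilleq}
 \varphi''(\theta)=g(\theta)^2\varphi(\theta),\qquad g=G\varrho^{r+1}.
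\end{equation}
Its monodromy matrix over $[0,2\pi]$ has determinant $1$. By Picard iteration, its trace is an entire power series in $G^2$ with constant term $2$ and positive coefficients. So the Floquet multipliers are $e^{\pm2\pi\gamma}$, where $\gamma=\gamma(G)$ increases continuously and strictly from $0$ to $\infty$.

Writing $[\,\cdot\,]$ for the mean over a period, we have the classical bounds
\begin{equation}\label{gamma}
 [g]\leq\gamma\leq[g^2]^{1/2}.
\end{equation}
Indeed, for $G>0$ the monodromy matrix has positive entries, so the growing Floquet solution can be chosen with $\varphi,\varphi'>0$. Then $\xi=\varphi'/\varphi$ is positive and periodic, $[\xi]=\gamma$, and $\xi'+\xi^2=g^2$. Hence $\gamma^2\leq[\xi^2]=[g^2]$ and $[g]^2\leq[\xi][g^2/\xi]=\gamma^2$.

\begin{thm}\label{hill}
Let $j\to\infty$ and $G_j(h)\to G\in[0,\infty)$. If $A=H$, assume that the mesh covers $|x|\leq(1+\delta)X$ for a fixed $\delta\in(0,1)$. Then
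\[
 \frac{\spec_2(A,\cL(\Xi))-\lambda_j}{\omega}\longrightarrow\Sigma:=\ZZ\pm i\gamma(G).
\]
That is, each compact set disjoint from $\Sigma$ is eventually disjoint from the set on the left, and each neighbourhood of a point of $\Sigma$ eventually meets it.
\end{thm}

The proof rests on the following lemma. For $v\in L^2(\RR/2\pi\ZZ)$ we write $\hat v(l)=[ve^{-il\theta}]$.

\begin{lem}\label{test}
Under the hypotheses of Theorem~\ref{hill}, for each $l\in\ZZ$ there is a tame sequence $w_l\in\cL(\Xi)$ with $\|w_l-\psi_{j+l}\|\to0$ and the following property. If $u\in\cL(\Xi)$ is tame and $\hat u\to\hat v$ in $\ell^2(\ZZ)$, then
\[
 \langle Du,Dw_l\rangle\to l^2\hat v(l)+\widehat{g^2v}(l).
\]
\end{lem}

\begin{proof}
Note that $(kh)^{r-1}=O(\omega/k^2)\to0$. Let $\phi=\chi\psi_{j+l}$, where $\chi=1$ if $A=H_L$. If $A=H$, let $\chi$ be a fixed smooth function of $x/X$ which equals $1$ for $|x|\leq X$ and vanishes for $|x|\geq(1+\delta)X$. By Lemma~\ref{wkb}(c), $\tn{\psi_{j+l}}_{\{|x|>X\}}\to0$. Since $\omega$ is a constant multiple of $k/X$, it follows that $\tn{\phi-\psi_{j+l}}\to0$ and
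\[
 D\phi=\mu_l\phi-\omega^{-1}(2\chi'\psi_{j+l}'+\chi''\psi_{j+l})=l\phi+o(1).
\]
The elements meeting the support of $\phi$ lie in $|x|\leq3X$, so Lemma~\ref{local} applies on them by \eqref{qbound}. As $\|Q\phi\|\leq h\|\phi'\|\to0$, we have $QD\phi\to0$, and that lemma gives
\[
 \omega^{-1}Q\phi''=Gk^{-r-1}JR\phi+o(1),\qquad QDu=Gk^{-r-1}JRu+o(1)
\]
in $L^2$ of these elements. Let $w_l$ be the interpolant of $\phi$. By \eqref{interp},
\[
 w_l=\psi_{j+l}+o(1),\qquad Dw_l=l\psi_{j+l}+Gk^{-r-1}JR\phi+o(1).
\]
So $w_l$ is tame. Using \eqref{qj} and $\|(R\phi)'\|=O(k^{r+2})$, we obtain
\[
 \langle Du,Dw_l\rangle=l^2\hat u(l)+G^2k^{-2r-2}\langle Ru,R\phi\rangle+o(1).
\]

The second term is linear in $u$ and bounded by $C\tn{u}$. By Lemma~\ref{tame}(a), replacing $u$ by $u^\Lambda$ changes it by at most $C/\Lambda+o(1)$. For fixed $l'$, use Lemma~\ref{tame}(b) and \eqref{gram} on $B_\eta$, use Lemma~\ref{wkb}(c) off $B_\eta$, and let $\eta\to0$. This gives
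\[
 G^2k^{-2r-2}\langle R\psi_{j+l'},R\phi\rangle\to\frac1\pi\int_0^\pi g^2\cos\big((l-l')\theta\big)\dd\theta=\widehat{g^2}(l-l').
\]
Multiply by $\hat u(l')$, sum over $|l'|\leq\Lambda$, and let $\Lambda\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{hill}]
Let $\cT(\zeta)$ be the operator on $\cL(\Xi)$ given by
\[
 \langle\cT(\zeta)u,w\rangle=\langle Du,Dw\rangle-2\zeta\langle Du,w\rangle+\zeta^2\langle u,w\rangle.
\]
It is singular exactly on the rescaled second order spectrum. On the circle let
\[
 \cT_\infty(\zeta)=\Big(-i\frac{\mathrm{d}}{\mathrm{d}\theta}-\zeta\Big)^2+g^2,
\]
with domain $W^{2,2}$. The substitution $v=e^{i\zeta\theta}\varphi$ turns $\cT_\infty(\zeta)v=0$ into \eqref{hilleq} with the condition $\varphi(\theta+2\pi)=e^{-2\pi i\zeta}\varphi(\theta)$. So $\cT_\infty(\zeta)$ has a non-trivial kernel exactly when $\zeta\in\Sigma$.

Suppose that $\zeta\to\zeta_0$, that $u\in\cL(\Xi)$ is bounded in $L^2$, and that
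\begin{equation}\label{source}
 \langle\cT(\zeta)u,w\rangle=\langle f,w\rangle\quad\forall w\in\cL(\Xi),
 \qquad\text{where }\hat f\to\hat f_0\text{ in }\ell^2(\ZZ).
\end{equation}
Taking $w=u$ shows that $u$ is tame. So $\hat u\to\hat v$ in $\ell^2(\ZZ)$ along a subsequence. Taking $w=w_l$ gives $(l-\zeta_0)^2\hat v(l)+\widehat{g^2v}(l)=\hat f_0(l)$ for all $l$. That is, $v\in W^{2,2}$ and $\cT_\infty(\zeta_0)v=f_0$.

It follows that, on any compact set disjoint from $\Sigma$, the inverse $\cT(\zeta)^{-1}$ eventually exists and is uniformly bounded. Otherwise \eqref{source} would hold along a subsequence with $\|u\|=1$, $f\to0$ and $\zeta_0\notin\Sigma$, and $v$ would be a non-zero element of the kernel of $\cT_\infty(\zeta_0)$. This proves the first assertion.

Let $\zeta_0\in\Sigma$. Suppose that, along a subsequence, $\cT$ is invertible on a closed disc centred at $\zeta_0$. We may assume that the boundary of the disc avoids $\Sigma$, so $\cT^{-1}$ is uniformly bounded there. By the maximum principle, $\cT(\zeta_0)^{-1}$ is bounded as well. We can then solve \eqref{source} with $\zeta=\zeta_0$, $f=\psi_{j+l}$ and $u$ bounded. Hence the range of $\cT_\infty(\zeta_0)$ contains $e^{il\theta}$ for every $l$. But this range is orthogonal to the kernel of $\cT_\infty(\overline{\zeta_0})$, which is non-trivial. This contradiction proves the second assertion.
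\end{proof}

In the limit, the enclosures are centred at the integers and have length $2\gamma(G)$. They start to overlap at the value $G_*$ defined by $\gamma(G_*)=\frac12$. Put
\[
 s_*=\frac a2\Big(\frac{4G_*}{b}\Big)^{1/r}.
\]

\begin{col}\label{sharp}
For $A=H$ and for $A=H_L$,
\[
 s_*C_r\leq\liminf_{n\to\infty}\frac{N(n)}{n^{1-1/r}}\leq\limsup_{n\to\infty}\frac{N(n)}{n^{1-1/r}}\leq C_r,
\]
and uniform meshes suffice for the first inequality. If $A=H_L$, then $s_*=1$. If $A=H$, then $s_*>0$ depends only on $m$ and $r$, and $s_*\to1$ as $m\to\infty$.
\end{col}

\begin{proof}
The last inequality is Corollary~\ref{upper}. Let $0<s<s_*$ and $N=\lfloor sC_rn^{1-1/r}\rfloor$, and let $X_N$ be the value of $X$ at $j=N$. Take the uniform mesh with $n$ elements on $|x|\leq(1+\delta)X_N$, where $\delta=0$ for $H_L$ and $\delta>0$ is small for $H$. The calculation \eqref{scale} gives
\[
 G_N(h)\to(2+2\delta)^{r-1}\frac b2\Big(\frac sa\Big)^r=(1+\delta)^{r-1}\Big(\frac{s}{s_*}\Big)^rG_*<G_*.
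\]
Here $h$ decays like a power of $n$. For $A=H$, $X_N$ grows like a power of $n$, so the mesh satisfies the hypothesis of Theorem~\ref{fixed}.

Let $z_j$ be a point of $\spec_2(A,\cL(\Xi))$ nearest to $\lambda_j$, and put $\lambda_0=-\infty$. We claim that, for large $n$,
\[
 \cE(z_j)\subset\Big(\frac{\lambda_{j-1}+\lambda_j}{2},\frac{\lambda_j+\lambda_{j+1}}{2}\Big)\qquad\text{for all }j\leq N.
\]
Suppose that this fails for a sequence of pairs $(n,j)$ with $n\to\infty$. By Theorem~\ref{fixed}, $j\to\infty$. As $G_j(h)$ increases with $j$, we may assume that $G_j(h)\to G<G_*$. Theorem~\ref{hill} then gives $(\Re z_j-\lambda_j)/\omega\to0$ and $|\Im z_j|/\omega\to\gamma(G)<\frac12$. By Lemma~\ref{wkb}(a), the inclusion holds after all.

So the intervals $\cE(z_j)$ are disjoint. Each meets the spectrum, and hence contains $\lambda_j$. Thus $N(n)\geq N$ for large $n$, and we let $s\to s_*$.

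For $H_L$ we have $a=b=2$ and $\varrho=1$, so $\gamma(G)=G$ and $s_*=1$. For $H$ we have $\varrho\leq1$, so $G_*\geq\frac12$ by \eqref{gamma}. Therefore $\frac a2(2/b)^{1/r}\leq s_*\leq1$. By dominated convergence, $a\to2$ and $b\to2$ as $m\to\infty$.
\end{proof}

Let $F(t)$ be the minimum of $\|(A-t)u\|$ over unit vectors $u\in\cL(\Xi)$, as in \cite{Davies,BH}. By \eqref{t0}, $F(\lambda_j)\leq\dist[\lambda_j,\spec_2(A,\cL(\Xi))]$. On the line there is no reverse inequality with a constant independent of $j$ and $h$.

\begin{col}\label{loss}
Let $A=H$. Under the hypotheses of Theorem~\ref{hill} with $G\geq1$,
\[
 \liminf\frac{\dist[\lambda_j,\spec_2(H,\cL(\Xi))]}{F(\lambda_j)}\geq c\,G^{(r+1)/(r+2)},
\]
where $c>0$ depends only on $m$ and $r$.
\end{col}

\begin{proof}
By Theorem~\ref{hill} and \eqref{gamma}, the numerator is at least $(G[\varrho^{r+1}]-o(1))\omega$. For a trigonometric polynomial $v\neq0$, apply Lemma~\ref{test} to $u=\sum\hat v(l)w_l$. This gives
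\[
 \limsup\frac{F(\lambda_j)^2}{\omega^2}\leq\frac{[\,|v'|^2+g^2|v|^2\,]}{[\,|v|^2\,]},
\]
and the inequality extends to $W^{1,2}$ by density. Now $\varrho(0)=0$ and $|\varrho'|=(b/\pi)|pp'|\leq mb/\pi$. So a bump function of width $\tau\leq1$ centred at $0$ makes the right side at most $C(\tau^{-2}+G^2\tau^{2r+2})$. Take $\tau=G^{-1/(r+2)}$.
\end{proof}

\section{Benchmark examples}\label{benchsec}

Take cubic Hermite elements, as in \cite[Section~5]{BH}. Then $r=3$ and
\[
 c_3=\frac{1}{\sqrt{720}},\qquad C_3=\Big(\frac{\sqrt{720}}{\pi^2}\Big)^{1/3}=1.395\ldots
\]
Corollary~\ref{sharp} gives $N(n)\sim C_3n^{2/3}$ for both truncated operators $H_6$ considered there, although the trial spaces have dimension $2n$.

For the harmonic oscillator $V(x)=x^2$ on the line, $a=\pi/2$, $b=\pi$, $\omega=2$ and $\varrho=|\sin\theta|$. The Hill equation is
\[
 \varphi''=G^2\sin^8\theta\;\varphi,\qquad G=\lim\frac{h^2\lambda_j^2}{2\sqrt{720}},
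\]
and $[\varrho^8]=35/128$. For the anharmonic oscillator $V(x)=x^4$, the Beta integrals give $b=2.62205\ldots$, $a=2b/3$ and $[\varrho^8]=16/33$. By \eqref{gamma}, $G_*\geq\frac12[\varrho^8]^{-1/2}$. So for the operators on the line and all large $n$,
\begin{align*}
 1.170\,n^{2/3}&\leq N(n)\leq1.396\,n^{2/3}&&\text{for }V(x)=x^2,\\
 1.257\,n^{2/3}&\leq N(n)\leq1.396\,n^{2/3}&&\text{for }V(x)=x^4.
\end{align*}
Uniform meshes on suitable intervals achieve the lower estimates. Asymptotically, no grading of the mesh can improve on them by more than $20\%$ in the first case, or $12\%$ in the second.

Finally, Theorem~\ref{fixed} can be compared with published data. For the harmonic oscillator, the creation and annihilation operators give
\[
 \|\psi_{\nu+1}^{(4)}\|^2=\frac{35}{16}\big(2\nu^4+4\nu^3+10\nu^2+8\nu+3\big).
\]
Table~\ref{tab} sets the resulting leading term at $h=0.03$ against the half-lengths computed for $H_6$ with $n=400$ in \cite[Table~2]{BH}. They agree to all the digits reported there.

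\begin{table}[ht]
\centering
\begin{tabular}{|c|r|r|r|r|r|}
\hline
$j$&1&2&3&4&5\\ \hline
$c_3h^2\|\psi_j^{(4)}\|$&8.6&25.8&55.0&97.6&153.9\\ \hline
computed in \cite{BH}&9&26&55&98&154\\ \hline
\end{tabular}
\caption{Half-lengths of the enclosures for the harmonic oscillator, in units of $10^{-5}$.\label{tab}}
\end{table}

\end{document}
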